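# SHARP HÖLDER EXPONENTS FOR THE PEAK SELECTION OF A NONSMOOTH MINIMAX METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the minimax method in [X. Yao, Math. Comp. 82 (2013), 2087–2136] rests on the regularity of the peak selection. For a Dirichlet problem in $\mathbb R^m$ whose nonlinearity jumps between two powers, with support space $L=\{0\}$, that paper obtains the Hölder exponent $2/3$. We prove that the optimal modulus is $s$ for $m=1$, $s\sqrt{\log(1/s)}$ for $m=2$, and $s^{2m/(3m-2)}$ for $m\ge3$. For $m\ge2$ it is attained, with an explicit constant, at a generic point. Thus $2/3$ is the best exponent independent of dimension. For $L=[u_1]$ with $u_1\in C^1(\bar\Omega)$, the best exponent valid at all nondegenerate peaks is at most $2/3$ in every dimension. It equals $2/3$ under a Morse-type condition on $u_1$, up to a logarithm if $m=2$, and it drops to $1/2$ for some smooth $u_1$. Finally, we construct a functional on $\mathbb R^3$ with a $1/2$-Hölder peak selection for which the method converges to a noncritical point from almost every initial point.

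## 1. INTRODUCTION

Let $H$ be a Hilbert space, $J:H\to\mathbb R$ a locally Lipschitz functional, and $\partial J$ its Clarke gradient. A point $u$ is critical if $0\in\partial J(u)$. Fix a finite dimensional subspace $L$, in practice spanned by known critical points. Square brackets denote linear span, and $S_{L^\perp}$ is the unit sphere of $L^\perp$.

**Definition 1.1** ([11]). A *peak selection* assigns to each $v$ in an open subset of $S_{L^\perp}$ a local maximum point $p(v)$ of $J$ on $[L,v]$. It has the *super-linear property* at $v$ if it is continuous at $v$ and, for each $z\in\partial J(p(v))\cap[L,v]^\perp$,
$$J(p(w))\le J(p(v))+\langle z,p(w)-p(v)\rangle+o(\|w-v\|).$$

Li and Zhou [6] computed saddle points of smooth functionals by minimizing $J\circ p$. Yao and Zhou [12] extended the underlying characterization to locally Lipschitz functionals. Yao [11] then gave an algorithm and proved convergence under the super-linear property. If $J=\frac12\|\cdot\|^2-G$ with $G$ convex, this property follows from $\|p(w)-p(v)\|=o(\|w-v\|^{1/2})$ [11, Remark 2.9]. It is therefore verified in [11] through a Hölder estimate.

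The test problem of [11] is posed on a bounded smooth domain $\Omega\subset\mathbb R^m$, with $H=H_0^1(\Omega)$, $\|u\|^2=\int|\nabla u|^2$, and
$$J(u)=\frac12\|u\|^2-\int_\Omega a(x)\max(|u|^\alpha,|u|^\beta)\,dx,\qquad a(x)=c|x|^r.\tag{1.1}$$
Here $c>0$, $r\ge0$, $2<\beta<\alpha$, and $\alpha<2m/(m-2)$ if $m\ge3$. The nonlinearity jumps at $|u|=1$.

**Theorem 1.2** ([11, Theorem 4.17]). *For (1.1) and $L=\{0\}$, the peak selection satisfies $\|p(w)-p(v)\|\le C_v\|w-v\|^{2/3}$ for $w$ near $v$.*

We know of no better exponent, no lower bound, and no Hölder estimate with $L\ne\{0\}$ for this problem. Related work gives continuity of the radial peak selection for $C^1$ functionals [9], Lipschitz continuity of $J\circ p$ under weak monotonicity assumptions [3], and differentiability of $J\circ p$ for smooth $J$ and sufficiently Hölder $p$ [7, Remark 3.3]. Square-root behaviour of maximizers is classical in parametric programming [4].

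This paper determines how far Theorem 1.2 can be improved. Section 2 finds the optimal modulus for $L=\{0\}$ and its exact constant at generic points when $m\ge2$ (Theorem 2.5). The lower bound comes from almost radial line segments in the range of $p$. Section 3 treats $L=[u_1]$, the space used for the second saddle point (Theorems 3.4 and 3.7). Section 4 shows that the general convergence theorem of [11] fails at exponent $1/2$ (Theorem 4.1).

We close this section with notation and known facts. Put $\kappa=\alpha-\beta$ and write
$$\max(|t|^\alpha,|t|^\beta)=F_0(t)+\kappa(|t|-1)^+.$$
Then $f_0=F_0'$ is locally Lipschitz, and we set $f_0'(\pm1)=\beta(\beta-1)$, which makes $f_0'$ lower semicontinuous. The functional $J_0(u)=\frac12\|u\|^2-\int aF_0(u)$ has a derivative that is Lipschitz on bounded sets. Let $\Sigma(u)$ be the set of measurable functions $\sigma$ such that $\sigma(x)$ is a subgradient of $(|t|-1)^+$ at $t=u(x)$. The letter $C$ denotes varying positive constants.

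**Proposition 1.3.**

(a) ([2]; [11, Theorem 1.5 and Lemma 2.2]) *If $u$ is a local maximum point of (1.1) on a finite dimensional subspace $Y$, then for some $\sigma\in\Sigma(u)$,*
$$J_0'(u)\varphi=\kappa\int a\sigma\varphi\qquad(\varphi\in Y).\tag{1.2}$$

(b) (Isocapacitary inequalities [8]) *Let $\gamma_2=4\pi$, and $\gamma_m=m(m-2)|B_1|^{2/m}$ for $m\ge3$, where $B_1$ is the unit ball. For $0\ne k\in H$ and $b>0$,*
$$|\{|k|\ge b\}|\le\begin{cases}|\Omega|\exp(-\gamma_2b^2/\|k\|^2),&m=2,\\ \big(\|k\|^2/(\gamma_mb^2)\big)^{m/(m-2)},&m\ge3.\end{cases}$$

(c) (Hardy and Leray inequalities [5, 8]) *Let $\rho$ be the distance to a finite set $Z\subset\Omega$, and let $k\in H$. Then $\int k^2\rho^{-2}\le C\|k\|^2$ if $m\ge3$, or if $m=1$ and $k|_Z=0$. If $m=2$, then $\int_{\{\rho\ge s\}}k^2\rho^{-2}\le C\log^2(1/s)\|k\|^2$ for $0<s<1/2$.*

## 2. THE PEAK SELECTION FOR $L=\{0\}$

Let $S$ be the unit sphere of $H$, $a^*=\sup_\Omega a$, and $\nu(E)=\kappa\int_Ea$. Define
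$$M(u)=\beta\int_{|u|\le1}a|u|^\beta+\alpha\int_{|u|>1}a|u|^\alpha,$$
$$D(u)=\beta^2\int_{|u|\le1}a|u|^\beta+\alpha^2\int_{|u|>1}a|u|^\alpha-2\|u\|^2,$$
$$Q(u)=\|u\|^2-\int a\,n(u),\qquad n(t)=\begin{cases}\beta|t|^\beta,&|t|\le1,\\ \alpha|t|^\alpha-\kappa,&|t|>1.\end{cases}$$
Since $n$ is locally Lipschitz with $|n'(t)|\le C(1+|t|^{\alpha-1})$, the functional $Q$ is Lipschitz on bounded sets. Put
$$q_u(T)=T^2\|u\|^2-M(Tu)=Q(Tu)-\nu\{|Tu|>1\}.$$

**Lemma 2.1.** *On each ray $\{tv:t>0\}$, $v\in S$, the functional $J$ has exactly one local maximum point $p(v)=t(v)v$, and $p$ is continuous. A function $u\ne0$ belongs to $\mathcal N=p(S)$ if and only if*
$$\nu\{|u|>1\}\le Q(u)\le\nu\{|u|\ge1\}.\tag{2.1}$$
*For $u\in\mathcal N$, $q_u$ is positive on $(0,1)$ and negative on $(1,\infty)$, and $D(Tu)\ge(\beta-2)\|Tu\|^2$ for $T>1$. For all $u\in H$ and $T_1,T_2>0$,*
$$Q(T_1u)-Q(T_2u)=\int_{T_1}^{T_2}D(Tu)\frac{dT}T.\tag{2.2}$$

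*Proof.* The left derivative of $T\mapsto J(Tu)$ is $q_u(T)/T$. As $T^{-\beta}M(Tu)$ is positive and nondecreasing, $q_u(T)/T^2$ decreases strictly from $\|u\|^2$ to $-\infty$. So $J(Tu)$ first increases strictly and then decreases strictly. This shape and the continuity of $J$ give the continuity of $p$.

The one-sided derivatives at $T=1$ are $Q(u)-\nu\{|u|>1\}$ and $Q(u)-\nu\{|u|\ge1\}$, which gives (2.1). The bound on $D$ follows from $D\ge\beta M-2\|\cdot\|^2$ and $q_u(T)<0$. For (2.2), differentiate $n(Tu(x))$ in $T$ and use Fubini's theorem. $\square$

Let $S_0$ be the set of $v\in S$ with $|\{|p(v)|=1\}|=0$. By dominated convergence, $D$ is continuous at $p(v)$ for $v\in S_0$, and there $D(p(v))\ge(\beta-2)t(v)^2$. Set
$$\omega_1(s)=s,\qquad\omega_2(s)=s\sqrt{\log(1/s)},\qquad\omega_m(s)=s^{2m/(3m-2)}\quad(m\ge3).$$
For $m\ge2$, define a positive continuous function on $S_0$ by
$$K(v)=\left[\Big(\frac{\kappa a^*t(v)}{D(p(v))}\Big)^{m-2}\Big(\frac{t(v)^4}{\gamma_m}\Big)^m\right]^{1/(3m-2)}.\tag{2.3}$$
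For $v\in S$, let
$$\Lambda(v)=\limsup_{\substack{w_1,w_2\to v\\ w_1\ne w_2}}\frac{\|p(w_1)-p(w_2)\|}{\omega_m(\|w_1-w_2\|)}.$$

**Lemma 2.2.** *$\Lambda(v)<\infty$ for every $v\in S$. If $m\ge2$ and $v\in S_0$, then $\Lambda(v)\le K(v)$.*

*Proof.* Write $t=t(v)$, $t_i=t(w_i)$, $s=\|w_1-w_2\|$ and $\Delta=t_2-t_1$. Since $\|p(w_1)-p(w_2)\|\le|\Delta|+Cs$, it suffices to estimate $\Delta$ when it is positive. By (2.1),
$$Q(t_1w_1)-Q(t_2w_2)\le\nu\{|w_1|\ge1/t_1,\ |w_2|\le1/t_2\}.$$
Also $|Q(t_2w_2)-Q(t_2w_1)|\le Cs$. Hence (2.2) gives
$$\Big(\frac{D_*}t-o(1)\Big)\Delta\le Cs+\kappa a^*\Big|\Big\{|w_1-w_2|\ge\frac\Delta{t_1t_2}\Big\}\Big|.\tag{2.4}$$
Here we may take $D_*=(\beta-2)t^2$ for any $v$, and $D_*=D(p(v))$ for $v\in S_0$.

If $m=1$, the last set is empty unless $\Delta\le Cs$, so $\Delta\le Cs$ in either case.

Let $m\ge2$, and suppose $\Delta\ge\lambda\omega_m(s)$ along a sequence of pairs, for some $\lambda>0$. If $m=2$, Proposition 1.3(b) bounds the measure in (2.4) by $|\Omega|s^{4\pi\lambda^2/(t_1t_2)^2}$. Since $\omega_2(s)/s\to\infty$, this forces $4\pi\lambda^2\le t^4$. If $m\ge3$, then $(s/\omega_m(s))^{2m/(m-2)}=\omega_m(s)$. Dividing (2.4) by $\omega_m(s)$ gives, in the limit,
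$$\frac{D_*\lambda}t\le\kappa a^*\Big(\frac{t^4}{\gamma_m\lambda^2}\Big)^{m/(m-2)}.$$
In both cases $\lambda$ is at most the expression (2.3) with $D_*$ in place of $D(p(v))$. $\square$

**Lemma 2.3.** *$S_0$ is a dense $G_\delta$ subset of $S$. For $v\in S$ and $\varepsilon>0$ there is $u\in\mathcal N$, compactly supported in $\Omega$, such that $\|u-p(v)\|<\varepsilon$ and $T\mapsto\nu\{|Tu|>1\}$ is $\varepsilon$-Lipschitz near $T=1$.*

*Proof.* Consider compactly supported, continuous, piecewise affine $v\in S$ that are nonconstant on every simplex where they do not vanish identically. They are dense: interpolate a test function and perturb its nonzero nodal values. For such $v$ and $u_0=p(v)$, both $|\{|u_0|>b\}|$ and $\nu\{|u_0|>b\}$ are Lipschitz in $b>0$, with constant $C_0$, say. Thus $S_0$ is dense. It is a $G_\delta$ because $|\{|p(v)|=1\}|$ is upper semicontinuous in $v$.

It suffices to prove the second assertion for these $v$. Fix $A>\max(1,3C_0/\varepsilon)$ and a small $\tau>0$. For $|b-1|\le\tau$ and small $\eta>0$, let $g$ be the odd continuous function with slope $A$ on $\pm[b-\eta,b+\eta]$ and slope $1$ elsewhere. Put $u_b=g(u_0)/g(b)$. Then $\{|u_b|>1\}=\{|u_0|>b\}$, the map $b\mapsto u_b$ is continuous into $H$, and $u_b\to u_0/b$ uniformly in $b$ as $\eta\to0$.

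So the continuous function $b\mapsto Q(u_b)-\nu\{|u_b|>1\}$ tends to $q_{u_0}(1/b)$, which has opposite signs at $b=1\pm\tau$. For small $\eta$ it therefore has a zero $b$, and $u=u_b$ lies in $\mathcal N$ by (2.1). For $T$ near $1$,
$$\{|Tu|>1\}=\{|u_0|>b+g(b)(T^{-1}-1)/A\}.$$
The $\nu$-measure of this set has Lipschitz constant at most $3C_0/A<\varepsilon$. Finally, $\|u-u_0\|<\varepsilon$ when $\tau$ and $\eta$ are small. $\square$

**Lemma 2.4.** *If $m\ge2$ and $v\in S_0$, then $\Lambda(v)\ge K(v)$.*

*Proof.* Take $u$ from Lemma 2.3, and put $t=\|u\|$. The Lipschitz property implies $|\{|u|=1\}|=0$, so $D$ is continuous at $u$. By (2.2), $q_u$ is Lipschitz near $1$ with constant $D(u)+2\varepsilon$.

The maximum of $a$ over $\bar\Omega$ is attained on $\partial\Omega$. Hence there is a ball $B_R\subset\Omega\setminus\operatorname{supp}u$ on which $a>a^*-\varepsilon$. Let $B_\rho$ be a concentric ball of volume $V\to0$. Let $\psi$ equal $1$ on $B_\rho$, vanish outside $B_R$, and be harmonic in between. Then
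$$\|\psi\|^2\sim\frac{4\pi}{\log(1/V)}\quad(m=2),\qquad\|\psi\|^2\sim\gamma_mV^{(m-2)/m}\quad(m\ge3).$$
In particular $Q(\psi)\to0$. The supports of $u$ and $\psi$ are disjoint, so (2.1) shows that
$$Tu+\psi\in\mathcal N\quad\text{whenever}\quad0\le q_u(T)+Q(\psi)\le\nu(B_\rho).\tag{2.5}$$
Since $q_u$ changes sign at $1$, the two bounds in (2.5) are attained at numbers $T_1,T_2\to1$. The peaks $u_i=T_iu+\psi$ are at distance
$$\Delta=t|T_1-T_2|\ge\frac{\kappa(a^*-\varepsilon)t}{D(u)+2\varepsilon}\,V.\tag{2.6}$$
As $u\perp\psi$, the angle between $u_i$ and $u$ is $\arctan(\|\psi\|/(T_it))$. So the distance $s$ between $u_1/\|u_1\|$ and $u_2/\|u_2\|$ satisfies $s\sim\|\psi\|\Delta/t^2$.

For $m\ge3$ this gives
$$\frac{\Delta^{3m-2}}{s^{2m}}\sim\Big(\frac\Delta V\Big)^{m-2}\Big(\frac{t^4}{\gamma_m}\Big)^m,$$
and we apply (2.6). For $m=2$ it gives $\Delta/s\sim t^2\sqrt{\log(1/V)/(4\pi)}$, while (2.6) implies $\log(1/s)\le(1+o(1))\log(1/V)$. In both cases, let $V\to0$ and then $\varepsilon\to0$, using $D(u)\to D(p(v))$. $\square$

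**Theorem 2.5.** *Consider (1.1) with $L=\{0\}$.*

(a) *Every point of $S$ has a neighborhood in which $\|p(w_1)-p(w_2)\|\le C\omega_m(\|w_1-w_2\|)$.*

(b) *If $m\ge2$, then for every $v$ in a dense $G_\delta$ subset of $S$,*
$$\limsup_{w\to v}\frac{\|p(w)-p(v)\|}{\omega_m(\|w-v\|)}=K(v)>0.$$

*Proof.* Part (a) and the upper bound in (b) are in Lemma 2.2. For $j\ge2$, let $O_j$ be the set of $v\in S_0$ for which some $w\in S$ satisfies
$$0<\|w-v\|<1/j,\qquad\|p(w)-p(v)\|>(1-1/j)K(v)\,\omega_m(\|w-v\|).$$
This set is open in $S_0$. It is also dense. Indeed, near any point of $S_0$, take a pair given by Lemma 2.4, move its first member slightly into $S_0$, and use the continuity of $p$ and $K$. By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$ in $S$. $\square$

**Remark 2.6.** (a) The exponents $2m/(3m-2)=6/7,\ 4/5,\ 10/13,\dots$ decrease to $2/3$. So Theorem 1.2 can be improved in every dimension, but not by an exponent independent of dimension. For $m=1$ the Lipschitz bound is optimal, since $\|p(w)-p(v)\|\ge\sqrt{t(v)t(w)}\,\|w-v\|$.

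(b) For $m\ge2$, $p$ is Lipschitz on no open set, however small the jump $\kappa$ is. In the plane, $K(v)=\|p(v)\|^2/\sqrt{4\pi}$.

## 3. THE PEAK SELECTION FOR $L=[u_1]$

When $L\ne\{0\}$, local maxima need not be unique or stable. We work at maxima that satisfy a second order condition.

**Definition 3.1.** Let $v\in S_{L^\perp}$ and $Y=[L,v]$. A point $u\in Y\setminus L$ is a *nondegenerate peak* if (1.2) holds for some $\sigma\in\Sigma(u)$ and the form
$$\mathcal B_u(y,y')=\int af_0'(u)yy'-\langle y,y'\rangle$$
is positive definite on $Y$.

**Lemma 3.2.** *Let $u$ be a nondegenerate peak. There is a ball $B$ about $u$ such that, for $w\in S_{L^\perp}$ near $v$, $J$ has exactly one local maximum point $p(w)$ on $B\cap[L,w]$. The map $p$ is continuous and $p(v)=u$.*

*Suppose that $\|w-v\|\le Cs$ and $p(w)=u+y+k$, with $y\in Y$, $\|k\|\le Cs$ and $s$ small. Then, for some $\sigma'\in\Sigma(p(w))$,*
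$$\kappa\int a(\sigma'-\sigma)\varphi=\big(J_0'(u+y)-J_0'(u)\big)\varphi+O(s\|\varphi\|)\qquad(\varphi\in Y),\tag{3.1}$$
$$\|y\|^2\le Cs\|y\|+C\int\big((\sigma-\sigma')y\big)^+.\tag{3.2}$$

*Proof.* By Fatou's lemma, $\mathcal B_{\tilde u}(y,y)$ is lower semicontinuous in $(\tilde u,y)$. The unit sphere of $Y$ is compact. Hence $\mathcal B_{\tilde u}(y,y)\ge C^{-1}\|y\|^2$ for $\tilde u$ in a closed ball $\bar B$ about $u$, $y\in[L,w]$ and $w$ near $v$. Thus $J_0$, and also $J$, is strongly concave on $\bar B\cap[L,w]$.

The unique maximizer of $J$ on this set equals $u$ for $w=v$, by (1.2). By compactness it tends to $u$ as $w\to v$. It is therefore interior, and the same argument gives continuity at nearby $w$.

Apply (1.2) at $p(w)$. Every $\varphi\in Y$ is within $Cs\|\varphi\|$ of $[L,w]$, and $J_0'$ is locally Lipschitz. Subtracting (1.2) at $u$ gives (3.1). Taking $\varphi=y$ and using strong concavity gives (3.2). $\square$

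We say that $u_1\in H\cap C^1(\bar\Omega)$ satisfies **condition (M)** if:

- the set $Z$ of zeros of $\nabla u_1$ in $\bar\Omega$ is a finite subset of $\Omega$, and is a single point if $m=1$;
- near each $z\in Z$ we have $A_z(x-z)\cdot\nabla u_1(x)\ge|x-z|^2$ for some matrix $A_z$.

The second requirement holds at every nondegenerate $C^2$ critical point. If $\Omega$ is a ball centered at $0$ and $r=0$, integrating the radial equation shows that every positive radial solution satisfies (M).

Put $\ell(s)=\log(1/s)$ if $m=2$, and $\ell(s)=1$ otherwise.

**Lemma 3.3.** *Assume (M). Let $h=b_1+b_2u_1$ with $\delta=|b_1|+|b_2|>0$. Let $k\in H$ with $\|k\|\le s<1/2$, and suppose $k|_Z=0$ if $m=1$. Then*
$$\int_{\{|h|<|k|\}}|h|\le C\Big(\frac{s^2\ell(s)^2}\delta+\delta s^2\Big).$$

*Proof.* If $|b_1|\ge2\|u_1\|_\infty|b_2|$, then $|h|\ge\delta/C$, and the integral is at most $C\delta^{-1}\int k^2$. So we may assume $b_2\ge\delta/C$, after changing the sign of $h$ if necessary. By density and Fatou's lemma, we may also assume $k\in C_c^\infty(\Omega\setminus Z)$.

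Let $\rho=\operatorname{dist}(\cdot,Z)$. Use a partition of unity to glue the fields $A_z(x-z)/|x-z|^2$ near $Z$ to suitable constant fields elsewhere. This gives a smooth field $X$ on $\bar\Omega\setminus Z$ with
$$X\cdot\nabla u_1\ge1,\qquad|X|\le C\rho^{-1},\qquad|\operatorname{div}X|\le C\rho^{-2}.$$
The function $\Theta=\operatorname{sgn}(h)\min(h^2,k^2)$ is Lipschitz, with compact support in $\Omega\setminus Z$. Its gradient is $2b_2|h|\nabla u_1$ on $\{|h|<|k|\}$, and has length at most $2|k||\nabla k|$ almost everywhere else. From $\int\operatorname{div}(\Theta X)=0$ we obtain
$$b_2\int_{\{|h|<|k|\}}|h|\le C\int\big(|\nabla k|^2+k^2\rho^{-2}\big).\tag{3.3}$$
For $m\ne2$, Proposition 1.3(c) finishes the proof.

For $m=2$, first multiply $k$ by a cutoff that vanishes for $\rho\le s$, equals $1$ for $\rho\ge2s$, and has gradient at most $2/\rho$. The right side of (3.3) is then at most $Cs^2\ell(s)^2$, and the omitted set $\{\rho<2s\}$ contributes at most $C\delta s^2$. $\square$

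**Theorem 3.4.** *Let $p(v)$ be a nondegenerate peak of (1.1), and let $s=\|w-v\|$ be small.*

(a) *For every finite dimensional $L$, $\|p(w)-p(v)\|\le Cs^{1/2}$.*

(b) *If $L=[u_1]$ and $u_1$ satisfies (M), then $\|p(w)-p(v)\|\le C(s\ell(s))^{2/3}$.*

*Proof.* Write $p(w)=u+y+k$, where $u=p(v)$ and $k=\langle p(w),w\rangle(w-v)$. Then $y\in Y$ and $\|k\|\le Cs$. In (b) with $m=1$ and $Z=\{z\}$, transfer the term $k(z)u_1/u_1(z)$ from $k$ to $y$, so that $k(z)=0$. Here $u_1(z)\ne0$, because $|u_1|$ is maximal at $z$.

Let $E=\{(\sigma-\sigma')y>0\}$. Monotonicity of subgradients gives $(\sigma'-\sigma)(y+k)\ge0$. Hence, on $E$, we have $y(y+k)\le0$, and so $|y|\le|k|$ and $|y+k|\le|k|$. Since $|\sigma-\sigma'|\le2$, (3.2) gives $\|y\|^2\le Cs$. This proves (a).

For (b), assume $y\neq0$ and write $y=\delta_1u+\delta_2u_1$. The number $\delta=|\delta_1|+|\delta_2|$ is comparable to $\|y\|$ and tends to $0$. At a point of $E$ we have $\sigma\ne\sigma'$, so the closed interval between $u$ and $u+y+k$ contains some $e\in\{-1,1\}$. Thus $|u-e|\le|k|$ there. The function $h_e=e\delta_1+\delta_2u_1$ then satisfies $|y-h_e|\le\delta|k|$ and $|h_e|\le2|k|$ at that point. Consequently,
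$$\int_E|y|\le C\delta s+\sum_{e=\pm1}\int_{\{|h_e|<3|k|\}}|h_e|.$$
By (3.2) and Lemma 3.3, $\delta^2\le Cs\delta+Cs^2\ell(s)^2/\delta$, which proves (b). $\square$

We turn to lower bounds. Let $L=[u_1]$ with $u_1\in H\cap C^1(\bar\Omega)$. Let $B_+,B_-$ be disjoint closed balls in $\{u_1>0\}\setminus\{0\}$, and put $P=B_+\cup B_-$. Fix $b>0$, and set $h=u_1-b$.

**Lemma 3.5.** *There is a bounded nondegenerate peak $u$ such that $u=1$ on $P$, (1.2) holds with $\sigma=\mathbf 1_{\{h>0\}}$ on $P$, and*
$$|\{x\notin P:\ ||u(x)|-1|\le\varepsilon\}|\le C\varepsilon\quad\text{for small }\varepsilon>0.\tag{3.4}$$

*Proof.* Let $\phi=(1-\operatorname{dist}(\cdot,P)/\rho_0)^+$ with $\rho_0$ small. Choose three disjoint balls in $\{u_1>0\}\setminus\operatorname{supp}\phi$. Let $\xi_1,\xi_2$ be radial cone functions of height $1$ supported on the first two. Put
$$c_i=\alpha\int a\xi_i^{\alpha-1}u_1>0,\qquad d_i=\alpha\int a\xi_i^\alpha>0.$$
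Fix $\lambda_*$ with $c_2\lambda_*^{\alpha-1}>c_1$, and then $N>d_1+d_2\lambda_*^\alpha$. For large $A$, choose an oscillating test function $\chi$ in the third ball with $|\chi|\le1/2$ and $\|\chi\|^2=NA^\alpha$. Consider
$$u=\phi+A(\xi_1-\lambda\xi_2)+\tau\chi,\qquad(\lambda,\tau)\in[0,\lambda_*]\times[0,1].$$
These functions satisfy (3.4), and $\|u\|=O(A^{\alpha/2})$.

Define $\sigma$ as required on $P$, and as $\operatorname{sgn}(u)\mathbf 1_{\{|u|>1\}}$ elsewhere. Then
$$R(\varphi):=J_0'(u)\varphi-\kappa\int a\sigma\varphi=\langle u,\varphi\rangle-\alpha\int a|u|^{\alpha-2}u\varphi+O\Big(\int_{|u|\le1}|\varphi|\Big).$$
Both $R(u_1)$ and $R(u)$ are continuous in $(\lambda,\tau)$. Since $\alpha>2$, we have, uniformly as $A\to\infty$,
$$A^{1-\alpha}R(u_1)\to c_2\lambda^{\alpha-1}-c_1,\qquad A^{-\alpha}R(u)\to N\tau^2-d_1-d_2\lambda^\alpha.$$
For large $A$, the Poincaré–Miranda theorem gives $(\lambda,\tau)$ with $R(u_1)=R(u)=0$. This is (1.2) on $[u_1,u]$.

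Now $f_0'(t)=\alpha(\alpha-1)|t|^{\alpha-2}$ for $|t|>1$, and $f_0'$ is bounded on $[-1,1]$. Together with the two equations just solved, this gives
$$\mathcal B_u(u,u)=\alpha(\alpha-2)\int a|u|^\alpha+O(1)\ge A^\alpha/C,$$
$$\mathcal B_u(u,u_1)=(\alpha-2)\langle u,u_1\rangle+O(1)=O(A^{\alpha/2}),\qquad\mathcal B_u(u_1,u_1)\ge A^{\alpha-2}/C.$$
The resulting $2\times2$ matrix is positive definite for large $A$. In particular $u\notin L$, and we take for $v$ the normalized projection of $u$ onto $L^\perp$. $\square$

Define
$$W(\varepsilon)=\min\Big(\int_{B_+\cap\{-\varepsilon<h<0\}}|h|,\ \int_{B_-\cap\{0<h<\varepsilon\}}|h|\Big).$$

**Lemma 3.6.** *Let $u=p(v)$ be the peak of Lemma 3.5. For small $s>0$ there are $w_s\in S_{L^\perp}$ and $\delta=\delta(s)$ such that*
$$\|w_s-v\|\le Cs,\qquad s\le\delta\le C\big(s+\|p(w_s)-u\|\big),\qquad W\Big(\frac s{2\delta}\Big)\le C\delta.$$

*Proof.* Choose $d\in C_c^\infty(\Omega)$ with $d=\pm1$ on $B_\pm$. Let $w_s$ be the normalized projection of $u+sd$ onto $L^\perp$. By continuity of $p$,
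$$p(w_s)=(1+\delta_1)(u+sd)+\delta_2u_1,\qquad\delta_1,\delta_2\to0.$$
Put $\delta=s+|\delta_1|+|\delta_2|$. The first two assertions follow, and $\|p(w_s)-u\|_\infty\le C\delta$.

Apply (3.1) with $y=\delta_1u+\delta_2u_1$ and $\varphi=u_1-bu$. Its right side is $O(\delta)$. Outside $P$, the set where $\sigma'\ne\sigma$ has measure $O(\delta)$ by (3.4). On $P$ we have $\varphi=h$ and $0\le\sigma'\le1$, so $(\sigma-\sigma')h\ge0$. Since $a$ is bounded below on $P$, it follows that
$$\int_P|\sigma-\sigma'||h|\le C\delta.\tag{3.5}$$
On $B_\pm$,
$$p(w_s)-1=(\delta_1+b\delta_2)+\delta_2h\pm(1+\delta_1)s.$$
If $\delta_1+b\delta_2\ge0$, this is positive on $B_+\cap\{-s/(2\delta)<h<0\}$, so $\sigma'=1$ and $\sigma=0$ there. Otherwise it is negative on $B_-\cap\{0<h<s/(2\delta)\}$, so $\sigma'=0$ and $\sigma=1$ there. In either case, (3.5) gives the last assertion. $\square$

**Theorem 3.7.** *Consider (1.1) in any dimension $m\ge1$, with $L=[u_1]$.*

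(a) *For every nonzero $u_1\in H\cap C^1(\bar\Omega)$, there is a nondegenerate peak $p(v)$ with*
$$\limsup_{w\to v}\frac{\|p(w)-p(v)\|}{\|w-v\|^{2/3}}>0.$$

(b) *For some $u_1\in C_c^\infty(\Omega)$, there is a nondegenerate peak $p(v)$ with*
$$\limsup_{w\to v}\frac{\|p(w)-p(v)\|\,\log(1/\|w-v\|)}{\|w-v\|^{1/2}}>0.$$

*Proof.* (a) We may assume $\max u_1>0$. Restrict $u_1$ to a chord of $\Omega$ through a maximum point. By the one-dimensional Sard theorem, the restriction has a regular value $b\in(0,\max u_1)$, which we choose different from $u_1(0)$ if $0\in\Omega$. This value is taken at least twice. Center small balls $B_\pm$ at two such points. There $h=0$ and $\nabla h\ne0$, so $W(\varepsilon)\ge\varepsilon^2/C$ for $\varepsilon\le1/2$. Lemma 3.6 gives $\delta^3\ge s^2/C$, and hence $\|p(w_s)-p(v)\|\ge s^{2/3}/C$ for small $s$.

(b) Fix disjoint closed balls $B_\pm\subset\Omega\setminus\{0\}$. Choose $u_1$ equal to $1+\operatorname{sgn}(\tau)e^{-1/|\tau|}$ on each, where $\tau$ is the first coordinate measured from its center. Take $b=1$. On each side of $\tau=0$, the layer $\{\varepsilon/2<|h|<\varepsilon\}$ has width comparable to $\log^{-2}(1/\varepsilon)$. Thus $W(\varepsilon)\ge C^{-1}\varepsilon\log^{-2}(1/\varepsilon)$ for $\varepsilon\le1/2$. Since $s/(2\delta)\ge s$ for small $s$, Lemma 3.6 gives $\delta^2\ge C^{-1}s\log^{-2}(1/s)$, and (b) follows. $\square$

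**Remark 3.8.** (a) Every critical point of (1.1) lies in $C^1(\bar\Omega)$, by elliptic regularity. So the improvement in Theorem 2.5 is lost as soon as one solution is placed in $L$, even for $m=1$. Under (M), Theorems 3.4(b) and 3.7(a) match exactly for $m\ne2$, and up to a logarithm for $m=2$.

(b) Theorem 3.7(b) shows that no version of Theorem 1.2 with exponent above $1/2$ holds for general $L$. It does not assert that the super-linear property fails there, and its function $u_1$ is not a solution.

## 4. CONVERGENCE

For $L=\{0\}$ and $p(v)=t(v)v$ with $t(v)>0$, the algorithm of [11] chooses $z^k\in\partial J(p(v^k))$ orthogonal to $v^k$ and sets
$$v^{k+1}=\frac{v^k-s_kz^k/\|z^k\|}{\sqrt{1+s_k^2}}.$$
Here $\lambda\in(0,1)$ is fixed, and $s_k$ is the largest number $\lambda2^{-j}$, $j\in\mathbb N$, for which
$$J(p(v^{k+1}))\le J(p(v^k))-\tfrac14t(v^k)s_k\|z^k\|.\tag{4.1}$$
Theorem 3.9 of [11] produces a subsequence of $p(v^k)$ converging to a critical point. It assumes the super-linear property, lower bounds on $t(v^k)>0$ and $J(p(v^k))$, and two compactness conditions called PS and SC. In finite dimensions, SC always holds, and PS holds if $|J(u)|\to\infty$ as $\|u\|\to\infty$.

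Steepest descent is known to stall at kinks of convex functions [10, 1]. We show that such a kink can occur in $J\circ p$ even when $J$ is semiconcave.

**Theorem 4.1.** *There is a functional $J=\frac12\|\cdot\|^2-G$ on $\mathbb R^3$, with $G$ convex, that has the following properties.*

(a) *$J(u)\to-\infty$ as $\|u\|\to\infty$. Each ray from $0$ contains exactly one local maximum point $p(v)$. The map $p$ is $1/2$-Hölder on $S^2$, and $1\le\|p(v)\|\le3$.*

(b) *For every $\lambda\in(0,1)$ and almost every $v^1\in S^2$, the algorithm generates a unique infinite sequence. It satisfies $\inf_k\|z^k\|>0$, and $p(v^k)$ converges to a point that is not critical.*

*Proof.* Let $\eta(t)=(t-2)|t-2|$. Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, and $\chi(t)=1$ for $t\ge1$. For $t\ge0$ and $v\in S^2$, define
$$\tilde J(tv)=\chi(t)\big[7+v_1+(t-2)^2-2|v_3-\eta(t)|\big].$$
Replacing $|v_3-\eta(t)|$ by $\pm(v_3-\eta(t))$ gives two functions with globally Lipschitz gradients, whose minimum is $\tilde J$. Hence $J=\tilde J/C$ has the required form for large $C$. Scaling does not change the iterates, so we work with $\tilde J$.

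The bracket is positive for $t\le1$ and tends to $-\infty$ as $t\to\infty$. It increases strictly while $\eta(t)<v_3$, and decreases strictly afterwards. Therefore
$$t(v)=2+\operatorname{sgn}(v_3)|v_3|^{1/2},\qquad\tilde J(p(v))=7+\phi(v),\qquad\phi(v)=v_1+|v_3|.$$
This proves (a).

Write $t=t(v)$, and let $\nabla_S$ be the spherical gradient. Then $\partial\tilde J(p(v))$ consists of the vectors
$$t^{-1}\nabla_S(v_1+\mu v_3)+2\big(t-2-\mu|t-2|\big)v,\qquad|\mu|\le2.$$
Thus $p(v)$ is not critical if $v_2\ne0$. If $v_3\ne0$, the only such vector orthogonal to $v$ has $\mu=\operatorname{sgn}v_3$. With $e=(1,0,\operatorname{sgn}v_3)$, it satisfies
$$tz=\nabla_S\phi=e-\phi v,\qquad t\|z\|=g:=\sqrt{2-\phi^2}.$$
So a step satisfying (4.1) exists whenever $v_3\ne0$ and $g>0$.

On each open hemisphere, a step of size $s$ adds $\arctan s$ to the polar angle about $e$. Preimages of null sets under this map are null, and only countably many step sizes are available. Hence, for almost every $v^1$, we have $v^1_2\ne0$ and no iterate lies on the equator $\{v_3=0\}$. Fix such a $v^1$.

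The values $\phi_k=\phi(v^k)$ decrease in $[-1,\phi_1]$, and $\phi_1<\sqrt2$. Thus $g_k\ge\min(1,g_1)>0$, so $\inf_k\|z^k\|>0$. By (4.1), $\sum s_k<\infty$, and $v^k$ converges to some $v^\infty$. Finally, $\phi_k/g_k\ge-1$ gives
$$|v_2^{k+1}|=|v_2^k|\,\frac{1+s_k\phi_k/g_k}{\sqrt{1+s_k^2}}\ge|v_2^k|\,\frac{1-s_k}{\sqrt{1+s_k^2}}.$$
Since $s_k\le\lambda<1$ and $\sum s_k<\infty$, we get $v_2^\infty\ne0$. Hence $p(v^\infty)$ is not critical. $\square$

**Remark 4.2.** The example satisfies every hypothesis of [11, Theorem 3.9] except the super-linear property. For functionals $\frac12\|\cdot\|^2-G$ with $G$ convex, the sufficient condition $\|p(w)-p(v)\|=o(\|w-v\|^{1/2})$ therefore cannot be relaxed to $O(\|w-v\|^{1/2})$. This is a statement about the general theorem, and no failure of convergence is claimed for (1.1).

## REFERENCES

1. A. Asl and M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optim. Methods Softw. 35 (2020), 223–242.
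2. K. C. Chang, *Variational methods for nondifferentiable functionals and their applications to partial differential equations*, J. Math. Anal. Appl. 80 (1981), 102–129.
3. F. O. de Paiva, W. Kryszewski and A. Szulkin, *Generalized Nehari manifold and semilinear Schrödinger equation with weak monotonicity condition on the nonlinear term*, arXiv:1609.04611.
4. J. Gauvin and R. Janin, *Directional behaviour of optimal solutions in nonlinear mathematical programming*, Math. Oper. Res. 13 (1988), 629–649.
5. J. Leray, *Étude de diverses équations intégrales non linéaires et de quelques problèmes que pose l'hydrodynamique*, J. Math. Pures Appl. 12 (1933), 1–82.
6. Y. Li and J. Zhou, *A minimax method for finding multiple critical points and its applications to semilinear PDEs*, SIAM J. Sci. Comput. 23 (2001), 840–865.
7. W. Liu, Z. Xie and W. Yi, *Normalized Wolfe-Powell-type local minimax method for finding multiple unstable solutions of nonlinear elliptic PDEs*, arXiv:2108.05102.
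8. V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.
9. A. Szulkin and T. Weth, *The method of Nehari manifold*, in Handbook of Nonconvex Analysis and Applications, International Press, 2010, 597–632.
10. P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Stud. 3 (1975), 145–173.
11. X. Yao, *A minimax method for finding saddle critical points of upper semi-differentiable locally Lipschitz continuous functional in Hilbert space and its convergence*, Math. Comp. 82 (2013), 2087–2136.
12. X. Yao and J. Zhou, *A local minimax characterization for computing multiple nonsmooth saddle critical points*, Math. Program. 104 (2005), 749–760.
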